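# A Computational Threshold for Sampling Cosegmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one can draw a random cosegmentation of an image pair, with probability proportional to $e^{-E}$. Here $E$ consists of Markov Random Field (MRF) terms and a penalty on the difference of the foreground histograms. Each pixel lies in one bin and has at most $\Delta\ge2$ neighbors, and the smoothness weights are at most $w$. If $w\le\ln\frac{\Delta}{\Delta-1}$, we sample in polynomial time for all data terms, all bins and all convex bin penalties, however strong. For every larger $w$, a strong enough squared $L_2$ or $L_1$ penalty makes the problem intractable unless NP = RP. On the four-neighbor grid, the transition lies between $0.289$ and $0.290$. For the squared $L_2$ penalty and bins of at most two pixels, we find the exact boundary on the grid at every penalty strength.

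## 1. Introduction

Cosegmentation extracts a common object from two images by asking that the two foregrounds have similar histograms. Rother et al. [1] derived it from a generative model and used an $L_1$ penalty. Mukherjee, Singh and Dyer [2] showed that the squared $L_2$ penalty has a half-integral relaxation, and other energies and solvers followed [3; 4]. These methods look for one good labeling. To attach a confidence to a pixel, or an error bar to the area of an object, one needs samples from the distribution that the energy defines.

For a single image, sampling is easy with any data terms when $w<\ln\frac{\Delta}{\Delta-2}$ [5]. The histogram term, however, couples every two pixels in a bin, and its weight $\lambda$ must be large if the histograms are to match closely. This raises our question: *how much smoothness can we afford when the histogram term is arbitrary, and does the answer depend on the norm?*

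The closest results concern one global count, which corresponds to a single bin. Carlson et al. [6] reach the single-image threshold for a fixed count, without pixel-dependent data terms. Anari, Koehler and Vuong [7] allow data terms and a squared penalty of any strength, under a spectral condition that reads $w<1/8$ on a large grid (see also [8]). The recent criterion of Guo, Spielman and Zhang [9] applies to any pairwise energy, and hence to many bins. On regular graphs with one pixel of each image per bin, it reads $\Delta\tanh(w/2)+\tanh(\lambda/2)<1$. This is effective for small $\lambda$, but the allowed range of $w$ vanishes as $\lambda$ grows.

In this paper, we show that the worst-case threshold is $\ln\frac{\Delta}{\Delta-1}$ for both norms. This is the single-image value for degree $2\Delta$: matching any number of bins of any size costs exactly a doubling of the degree. The main covariance bound (§3.1) combines the choice of a disagreeing variable used by Chen and Gu [10] with self-avoiding walks, as in Weitz [11]. For two-pixel bins, we extend an inequality of Ding, Song and Sun [12] to couplings of both signs (§3.2). The sampler is a binwise version of the polarized walk of [7] (§3.3). The hardness proof (§3.4) uses the idea of phase gadgets for Max-Cut [14], but it needs only that a susceptibility be large, and so it applies to the pixel grid itself. We compute the thresholds in §4 and conclude in §5.

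## 2. Histogram matching as a distribution

The two images have $N$ pixels in total, partitioned into bins. Each image has a neighborhood graph with weights $W(p,q)\ge0$. For a labeling $X\in\{0,1\}^N$, let $\nu_b$ and $\hat\nu_b$ count the foreground pixels of bin $b$ in the two images. The energy is

$$E(X)=\sum_{p\sim q}W(p,q)\,|X(p)-X(q)|+\sum_pD(p)X(p)+\sum_b\phi_b(\nu_b-\hat\nu_b),\tag{1}$$

where each $\phi_b:\mathbb Z\to\mathbb R$ is convex. The model of [2] has $\phi_b(d)=\lambda d^2$, and that of [1] has $\phi_b(d)=\lambda|d|$. Any temperature is absorbed into the coefficients. We put $Z=\sum_Xe^{-E(X)}$ and $\mu=e^{-E}/Z$. An *$\varepsilon$-sample* is a labeling whose law is within total variation distance $\varepsilon$ of $\mu$.

Set $y_p=X(p)$ in the first image and $y_p=1-X(p)$ in the second, and let $k_b=\sum_{p\in b}y_p$. Then

$$\mu(y)\propto\exp\Big(-\sum_{p\sim q}W(p,q)|y_p-y_q|+\sum_pc_py_p\Big)\prod_bg_b(k_b),\tag{2}$$

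where each $g_b:\mathbb Z\to(0,\infty)$ is log-concave. Conditioning on a pixel preserves this form: it changes $c_q$ at the neighbors and may shift the argument of one $g_b$.

We use two measures of smoothness. Let $\theta_{pq}=\tanh(W(p,q)/2)$.

**Definition 1 (Walk sum)** *For a pixel set $U$ and $p\in U$, let $S_p(U)$ be the sum of $\prod_{e\in\gamma}\theta_e$ over the self-avoiding walks $\gamma$ in $U$ that start at $p$ and have at least one edge. Let $S$ be the maximum over $U$ and $p$.*

**Definition 2 (Susceptibility)** *Let $G(p,q)=\mathbb E[\sigma_p\sigma_q]$ for spins $\sigma\in\{\pm1\}^N$ with law proportional to $\exp(\frac12\sum_{p\sim q}W(p,q)\sigma_p\sigma_q)$. Let $\chi=\max_p\sum_qG(p,q)$.*

Neither depends on the bins or the data terms, and $\chi\le1+S$ [15]. We often use Griffiths' inequality [22]: in a spin model with nonnegative couplings and fields, means and pair correlations increase with every coupling and field.

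## 3. Sampling and its limits

### 3.1. Properties of the covariance matrix of (2)

Let $\mathrm{dist}(\mu,\mu')$ be the least expected Hamming distance over all couplings of $\mu$ and $\mu'$. The key point is that a change of one in the count of a bin can be absorbed by a single pixel of that bin.

**Lemma 1** *Suppose $S<1$, and put $K=\frac{1+S}{1-S}$. Let $\mu$ be any model of the form (2) on a pixel set $U$, with the weights $W$ restricted to $U$.*

*(a) If $\mu'$ is obtained by replacing one factor $g_b(k)$ with $g_b(k+1)$, then $\mathrm{dist}(\mu,\mu')\le K$.*

*(b) For $p\in U$, $\ \mathrm{dist}\big(\mu(\cdot\mid y_p=1),\,\mu(\cdot\mid y_p=0)\big)\le(1+K)(1+S_p(U))$.*

**Proof:** We use induction on $|U|$, the empty case being trivial. We first claim that two models on $U-p$ which differ only in the smoothness terms inherited from $y_p=1$ and $y_p=0$ are at distance at most

$$(1+K)\,S_p(U).\tag{3}$$

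Pass from one model to the other by changing one neighbor $q$ at a time. Such a step changes the log-odds of $y_q$ by $2W(p,q)$, and hence its marginal by at most $\theta_{pq}$. It does not change the conditional laws given $y_q$. By (b) on $U-p$, the step costs at most $\theta_{pq}(1+K)(1+S_q(U-p))$. Summing over $q$ gives (3).

For (b), the pixel $p$ costs $1$, the shift in its bin costs at most $K$ by (a) on $U-p$, and its neighbors cost at most (3).

For (a), we may assume that $b$ meets $U$, since otherwise $\mu=\mu'$. The ratio $\mu'/\mu$ is proportional to $g_b(k_b+1)/g_b(k_b)$, which is nonincreasing in $k_b$. So $\mathbb E_{\mu'}k_b\le\mathbb E_\mu k_b$, and some $p\in b\cap U$ has $\mu'(y_p=1)\le\mu(y_p=1)$. Couple this pixel so that $y'_p\le y_p$. There are two cases.

**Case 1: $y_p=y_p'$.** The conditional models on $U-p$ again differ by one shift. They are at distance at most $K$.

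**Case 2: $y_p=1$ and $y'_p=0$.** Both conditional models now have the factor $g_b(k+1)$, where $k$ is the count over the rest of the bin. By (3), the total cost is at most $1+(1+K)S=K$. □

**Corollary 1** *If $S<1$, then $\mathrm{Cov}_\mu(y)\preceq\frac1{1-S}I$.*

**Proof:** We have $\mathrm{Cov}(y_p,y_q)=\mathrm{Var}(y_p)\big(\mathbb E[y_q\mid y_p=1]-\mathbb E[y_q\mid y_p=0]\big)$. By (b), every absolute row sum is at most $\frac14(1+K)(1+S)\le\frac1{1-S}$. □

### 3.2. Bins with two pixels

When bins have at most two pixels, we can replace $S$ by $\chi-1$. We need the following comparison. It is due to Ding, Song and Sun [12] when $J'=J$ and $h'=h$, and our induction follows the outline of theirs.

**Lemma 2** *Let $J_{pq}\ge0$ and $h_p\ge0$ be couplings and fields on a finite set $U$. Let $m_o$ be the mean of $\sigma_o$ under the law proportional to $\exp(\sum J_{pq}\sigma_p\sigma_q+\sum h_p\sigma_p)$. Suppose $|J'_{pq}|\le J_{pq}$ and $|h'_p|\le h_p$. For any $c\in\mathbb R^U$, put*

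$$\mu^\pm(\sigma)\propto\exp\Big(\sum J'_{pq}\sigma_p\sigma_q+\sum(c_p\pm h'_p)\sigma_p\Big).$$

*Then $|\mathbb E_{\mu^+}\sigma_o-\mathbb E_{\mu^-}\sigma_o|\le2m_o$ for every $o\in U$.*

**Proof:** We use induction on $|U|$, and then on the number of nonzero entries of $h$. The case $h=0$ is trivial. Choose $v$ with $h_v>0$. Replacing $\sigma_v$ by $-\sigma_v$ in $\mu^\pm$ if necessary, assume $h'_v\ge0$. In the reference model $(J,h)$, let $m^0$ denote the means when $h_v$ is set to $0$, and $m^1$ the means given $\sigma_v=1$. Then $m^1\ge m^0$.

Let $\xi^\pm$ be $\mu^\pm$ with $h'_v$ set to $0$ and $c_v$ treated as a free parameter. The odds of $\sigma_v=1$ under $\xi^+$ and $\xi^-$ have a ratio $e^{4d}$ that does not depend on $c_v$. For one value of $c_v$, the two means of $\sigma_v$ are $\pm\tanh d$. By induction, $d\le d_0$, where $\tanh d_0=m^0_v$.

Put $A=\mu^+(\sigma_v=1)$ and $B=\mu^-(\sigma_v=-1)$, so that $AB=e^{4(d+h'_v)}(1-A)(1-B)$. Choose $t\in[0,\min(A,B))$ with $(A-t)(B-t)=e^{-4h'_v}AB$. Then, for a common value of $c_v$,

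$$\mu^\pm=t\,\mu^\pm(\cdot\mid\sigma_v=\pm1)+(1-t)\,\xi^\pm.\tag{4}$$

Indeed, the two remainders have the correct conditional laws given $\sigma_v$, and their odds ratio is $e^{4d}$.

Now $(A-t)(B-t)\le(\sqrt{AB}-t)^2$ and $\sqrt{AB}+\sqrt{(1-A)(1-B)}\le1$. These give

$$t\le\sqrt{AB}\,(1-e^{-2h'_v})\le\frac{1-e^{-2h'_v}}{1+e^{-2(d+h'_v)}}\le\frac{1-e^{-2h_v}}{1+e^{-2(d_0+h_v)}}=:t_0.$$

When $J'=J$, $h'=h$ and $c=0$, we have $A=B$, equality holds throughout, and the new $c_v$ is $0$. Hence $m_o=t_0m^1_o+(1-t_0)m^0_o$.

The conditioned pair in (4) is an instance on $U-v$, with $h'_p+J'_{pv}$ and $h_p+J_{pv}$ in place of $h'_p$ and $h_p$. Its means of $\sigma_o$ therefore differ by at most $2m^1_o$ (trivially so if $o=v$). The means under $\xi^\pm$ differ by at most $2m^0_o$. Since $t\le t_0$, the lemma follows from (4). □

**Lemma 3** *Suppose that $\phi_b(d)=\lambda d^2$ and every bin has at most two pixels. Put $\tau=\tanh(\lambda/2)$. If $\tau(\chi-1)<1$, then*

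$$\mathrm{Cov}_\mu(y)\preceq\frac14\Big(\chi+\frac{\tau\chi^2}{1-\tau(\chi-1)}\Big)I.$$

**Proof:** In spin variables, the bins contribute fields, together with couplings $\pm\lambda/2$ along a matching. Let $G^\star$ be the correlations when these couplings are made positive and all fields are removed. Applying Lemma 2 to the two laws given $\sigma_p=\pm1$ shows that $|\mathrm{Cov}_\mu(\sigma_p,\sigma_q)|\le G^\star(p,q)$.

Add the matching edges one at a time. Lebowitz's inequality [16] says that, with nonnegative couplings and no field, a four-spin correlation is at most the sum over its three pairings of the products of pair correlations. So adding the edge $uv$ changes the current correlations $G_1$ to

$$\frac{G_1(p,q)+\tau\,\mathbb E[\sigma_p\sigma_q\sigma_u\sigma_v]}{1+\tau G_1(u,v)}\le G_1(p,q)+\tau G_1(p,u)G_1(v,q)+\tau G_1(p,v)G_1(u,q).$$

By induction,

$$G^\star(p,q)\le G(p,q)+\sum\tau^jG(p,u_1)G(v_1,u_2)\cdots G(v_j,q).$$

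The sum runs over sequences of $j\ge1$ oriented matching edges $u_iv_i$ in which consecutive edges are distinct as unoriented edges. No sequence is generated twice, because its last-added edge occurs once and determines the split.

Now sum over $q$. The first and last factors each contribute at most $\chi$. Each other factor contributes at most $\chi-1$, since $u_{i+1}\ne v_i$. The resulting geometric series bounds the row sums, and passing from spins to $y$ gives the factor $\frac14$. □

### 3.3. The sampler and its running time

Let $m_b$ be the size of bin $b$. One step of the sampler has two parts.

1. Choose a pixel uniformly at random and set its entry of $y$ to $0$. Call the result $z$, and let $b$ be the bin of that pixel.
2. Either keep $z$, with weight $(m_b-k_b(z))\,\mu(z)$, or move to $z+e_q$ for some $q\in b$ with $z_q=0$, with weight $\mu(z+e_q)$.

The second part draws $y$ from $\mu$ conditioned on the observation $\mathcal O=(b,z)$. The ratio $\mu(z+e_q)/\mu(z)$ is a factor common to the bin times a factor determined by the neighbors of $q$. With a sum tree for each bin, a step takes $O(\Delta\log N)$ arithmetic operations.

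Write $L=N+\max E-\min E$, and $\mathrm{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$ for $f\ge0$.

**Lemma 4** *Let $\rho=\max_p\sum_qW(p,q)$. Suppose that for each $s\in[0,1]$, the model with weights $(1-s)W$ has covariance at most $\kappa(s)I$ for all data terms. Put $C=\exp(4\rho\int_0^1\kappa)$. Then $\lceil CN\ln(L/\varepsilon^2)\rceil$ steps from any start give an $\varepsilon$-sample.*

**Proof:** First let $W=0$, and consider one bin of size $m$. Since $g$ is log-concave, the polynomial $\sum_k\binom mkg(k)u^kt^{m-k}$ is strongly log-concave. Polarization and positive scaling of the variables preserve this property [17]. Hence the following law on $m$-element sets is strongly log-concave: take the $k$ ones of $y$, and add $m-k$ elements chosen uniformly from $m$ dummies.

For such a law, deleting a uniformly random element contracts relative entropy by the factor $1-1/m$ [18]. This deletion is the first part of our step. The bins are independent, so tensorization of entropy gives

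$$\mathrm{Ent}f\le N\,\mathbb E\,\mathrm{Ent}(f\mid\mathcal O).\tag{5}$$

For general $W$, regard $W$ as a symmetric matrix and put $Q=2W+2\rho I$, so that $0\preceq Q\preceq4\rho I$. The law $\mu_{s,v}\propto\mu(y)\exp(v\cdot y-\frac s2y^TQy)$ is a model with weights $(1-s)W$. Let $Y$ be $Q^{1/2}y$ plus an independent standard Gaussian vector. Chen and Eldan [13, §3] show that if $\|Q^{1/2}\mathrm{Cov}(\mu_{s,v})Q^{1/2}\|\le\alpha(s)$ for all $s\in[0,1]$ and all $v$, then $\mathrm{Ent}f\le e^{\int_0^1\alpha}\,\mathbb E\,\mathrm{Ent}(f\mid Y)$.

Given $Y$, the law of $y$ is some $\mu_{1,v}$, to which (5) applies. Further conditioning can only reduce the average of $\mathrm{Ent}$, so

$$\mathrm{Ent}f\le CN\,\mathbb E\,\mathrm{Ent}(f\mid Y,\mathcal O)\le CN\,\mathbb E\,\mathrm{Ent}(f\mid\mathcal O).$$

Thus each step contracts relative entropy by the factor $1-1/(CN)$. The initial relative entropy is at most $L$, and Pinsker's inequality finishes the proof. □

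**Theorem 1** *Suppose that $S\le1$ and all smoothness weights are at most $1$. Put $M=\min\{N,1/(1-S)\}$. For any bins, data terms and convex penalties, $O(M^{12}N\log(L/\varepsilon))$ steps give an $\varepsilon$-sample.*

**Proof:** We have $W(p,q)\le2.17\,\theta_{pq}$, so $4\rho\le9$. For $0\le x\le\frac12$, concavity gives

$$\tanh((1-s)x)\le\tanh x-sx\,\mathrm{sech}^2x\le(1-\tfrac34s)\tanh x.$$

So the walk sum for $(1-s)W$ is at most $(1-\frac34s)S$. By Corollary 1 and the trivial bound $\mathrm{Cov}\preceq NI$, we may take $\kappa(s)=\frac43\min\{M,1/s\}$. Then $C\le(eM)^{12}$. □

The same kind of integration is used at the critical point in [19]. Since $\chi$ is monotone in the weights, Lemmas 3 and 4 also give the following result.

**Theorem 2** *For the squared $L_2$ penalty and bins of at most two pixels, suppose $\tau(\chi-1)\le1-\delta$ with $\delta>0$. Then $O(N\log(L/\varepsilon))$ steps give an $\varepsilon$-sample. The constant depends only on $\delta$ and on upper bounds for $\rho$ and $\chi$.*

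### 3.4. Hardness of approximation

Fix rational $w,\lambda>0$, and put $\theta=\tanh(w/2)$ and $\tau=\tanh(\lambda/2)$. Let $H$ be a finite connected graph with all weights equal to $w$, and let $G_H$ be its correlations as in Definition 2. Fix a vertex $o$, let $P$ be the set of other vertices, and put

$$\bar\chi=\frac1{|P|}\sum_{p,q\in P}G_H(p,q).$$

**Theorem 3** *Suppose $\tau(\bar\chi-1)>1$. Consider instances with the squared $L_2$ penalty and bins of at most two pixels, whose neighborhood graphs are disjoint unions of paths and copies of $H$, with all weights $w$. Unless NP = RP, there is no polynomial-time sampler for these instances. Moreover, for some $c>0$, no randomized polynomial-time algorithm approximates $Z$ within a factor $e^{cN}$.*

*If $H$ is a square piece of the grid, both images may be taken to be full square grids with all weights $w$. The same statements hold for the $L_1$ penalty with bins of at most three pixels.*

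A bin with one pixel from each image gives a spin coupling $+\lambda/2$. A bin with two pixels from the same image gives $-\lambda/2$. We call either one a *pair*. Every unpaired pixel gets its own bin, and we choose the data terms to cancel all fields. We first build a gadget that responds to arbitrarily weak fields.

**Lemma 5** *If $\tau(\bar\chi-1)>1$, there is $a_0>0$ with the following property. For every $\epsilon>0$, there is a finite system $\Gamma$ of copies of $H$, joined by positive pairs, with a nonempty set of unpaired terminals, such that a field $\epsilon$ on the terminals gives each terminal a mean spin of at least $a_0$.*

**Proof:** Take a $|P|$-regular bipartite graph of girth greater than $2d+1$, with $d$ even, and properly color its edges by $P$. Replace each node by a copy of $H$, putting the two sides in different images. For each edge of color $p$, pair the two copies of $p$. The terminals are the copies of $o$ in the first image.

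Fix a terminal. By Griffiths' inequality, we may keep only the tree of copies within distance $d$ of it, and only the fields at depth $d$. For $h\in\mathbb R^P$, define $F(h)_p=\mathrm{artanh}(\tau\,\mathbb E\sigma_p)$, where the mean is taken in $H$ with fields $h_q$ at all $q\in P-p$. A copy at depth $d$, attached by color $p$, exerts a field $h^{(0)}_p>0$ on its parent, independent of $d$. Summing out the tree level by level, the root copy receives the fields $F^{d-1}(h^{(0)})$.

The map $F$ is monotone on nonnegative vectors, and $F(0)=0$. Its Jacobian at $0$ is $\tau(G_H-I)$ restricted to $P$. This matrix has a positive Perron vector $u$, with eigenvalue at least $\tau(\bar\chi-1)>1$. So there are $s_0>0$ and $r>1$ with $F(su)\ge rsu$ for $0\le s\le s_0$. For large $d$, it follows that $F^{d-1}(h^{(0)})\ge s_0u$. Let $a_0$ be the mean of $\sigma_o$ in $H$ under the fields $s_0u$. It is positive and does not depend on $\epsilon$. □

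**Proof of Theorem 3:** For a cubic graph $(V,\mathcal E)$, let

$$\mathrm{OPT}=\max_{s\in\{\pm1\}^V}\Big(-\sum_{uv\in\mathcal E}s_us_v\Big).$$

Max-Cut is APX-hard on cubic graphs [20], so it is NP-hard to estimate OPT within some fixed multiple of $|V|$. Let $\eta\in(0,1)$ be a small constant.

**Links.** To link two terminals, place two paths of length $\ell$ in the second image. Pair one end of each path with one of the terminals, and pair the two remaining ends. Summing out the paths leaves a constant times $e^{-J\sigma\sigma'}$, where $\tanh J=\tau^3\theta^{2\ell}$.

**Choice of scale.** Choose more than $1/\eta$ such values $J_i\le\eta$ for which the intervals $[\eta J_i,J_i]$ are disjoint. Take $\Gamma$ from Lemma 5 with $\epsilon=\eta\min_iJ_i$. Let $A$ be the sum of its $k$ terminal spins, and put $\psi(h)=\frac1k\ln\mathbb Ee^{hA}$. This function is even and convex, with $\psi(0)=0$, $\psi'\le1$ and $\psi'(\epsilon)\ge a_0$. By the pigeonhole principle, some $J=J_i$ satisfies

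$$a:=\psi'(\eta J)\ge a_0,\qquad\psi'(J)\le a+\eta.$$

Taking disjoint copies of $\Gamma$ does not change $\psi$. So we may assume that $3$ divides $k$ and that $e^{\eta Jk}\ge3$.

**The instance.** Use one copy of $\Gamma$ for each $u\in V$. Order its terminals uniformly at random, independently for each $u$, and give one third of them to each incident edge. Along each edge, link the $k/3$ terminals on the two sides in order. Then $N=O(|V|)$. Up to a known factor, $Z$ equals

$$R=\mathbb E_\sigma e^{T},\qquad T=-J\sum_{\text{links}}\sigma\sigma',$$

where the gadgets are independent under $\mathbb E_\sigma$.

Write $\pi$ for the orderings. For fixed spins, put $a_u=A_u/k$, so that $\mathbb E_\pi T=-\frac{Jk}3\sum_{uv}a_ua_v$. A transposition changes $T$ by at most $4J$. Azuma's inequality therefore gives

$$\mathbb E_\pi e^{x(T-\mathbb E_\pi T)}\le e^{8x^2J^2k|V|}\qquad\text{for all real }x.\tag{6}$$

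This remains true if the spins are replaced by any numbers in $[-1,1]$.

**Upper bound.** Clip each $a_u$ to $[-a,a]$. A multilinear function on a box is maximized at a vertex, so

$$-\sum_{uv}a_ua_v\le a^2\,\mathrm{OPT}+3\sum_u(|a_u|-a)_+.$$

Also, $\psi(J)\le J(a+\eta)$ gives

$$\mathbb E\,e^{J(|A|-ka)_+}\le1+2e^{k(\psi(J)-Ja)}\le3e^{\eta Jk}\le e^{2\eta Jk}.$$

Together with (6) and $J\le\eta$, this yields $\ln\mathbb E_\pi R\le Jk\big(\frac{a^2}3\mathrm{OPT}+10\eta|V|\big)$.

**Lower bound.** Let $s$ attain OPT, and tilt gadget $u$ by a field $\eta Js_u$ on its terminals. The tilt has relative entropy at most $\eta Jk$ per gadget. By Jensen's inequality, $\ln R\ge\bar T-\eta Jk|V|$, where $\bar T$ is $T$ evaluated at the tilted means. We have $\mathbb E_\pi\bar T=\frac{Jk}3a^2\,\mathrm{OPT}$. By (6), $\bar T$ falls more than $\eta Jk|V|$ below its mean with probability at most $e^{-\eta^2k|V|/32}$.

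Combining the two bounds with Markov's inequality, with probability $1-o(1)$,

$$\Big|\frac{\ln R}{Jk}-\frac{a^2}3\mathrm{OPT}\Big|\le11\eta|V|.$$

Since $a\ge a_0$, we can choose $\eta$ and then $c$ so that an $e^{cN}$-approximation of $Z$ gives the NP-hard estimate. This puts NP in BPP, which implies NP = RP. A polynomial-time sampler would give such an approximation by the usual self-reduction [23], because large data terms can fix pixels one at a time.

**Full grids.** Place the components as mutually nonadjacent induced subgraphs of two square grids with $O(|V|)$ pixels. Give each unused pixel its own bin and a data term $D_0$. Subtract $w$ from the data term of a used pixel for each unused neighbor. The labelings with all unused pixels in the background reproduce the old model. The others multiply $Z$ by at most $(1+e^{4w-D_0})^N$, which is within the allowed error for a large constant $D_0$.

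**The $L_1$ penalty.** Only the same-image pairs need a change. Add to such a bin one pixel of the other image, held in the foreground by a large constant data term as above. The penalty becomes $\lambda|X(p)+X(q)-1|$, which is again a coupling $-\lambda/2$. □

## 4. Threshold values

We now evaluate these conditions when all smoothness weights lie in $[0,w]$. Table 1 collects the results.

| Neighborhood | Bins and penalty | Polynomial time | Hard unless NP = RP |
|---|---|---|---|
| Degree $\le\Delta$ | Any bins, any convex penalty | $w\le\ln\frac\Delta{\Delta-1}$ | $w>\ln\frac\Delta{\Delta-1}$ |
| Grid | Any bins, any convex penalty | $w\le0.289$ | $w\ge0.290$ |
| Degree $\le\Delta$ | At most two pixels, $\lambda d^2$ | $\theta(\Delta-1+\Delta\tau)<1$ | $\theta(\Delta-1+\Delta\tau)>1$ |
| Grid | At most two pixels, $\lambda d^2$ | $\tau(\chi_{\rm grid}-1)<1$ | $\tau(\chi_{\rm grid}-1)>1$ |

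Table 1. Here $\Delta\ge2$, $\theta=\tanh(w/2)$ and $\tau=\tanh(\lambda/2)$. Hardness in the first two rows holds for both the squared $L_2$ and the $L_1$ penalty, with $\lambda$ a sufficiently large constant.

**Bounded degree.** We have $\chi-1\le S\le\sum_{j\ge1}\Delta(\Delta-1)^{j-1}\theta^j$. The series is at most $1$ exactly when $\theta\le\frac1{2\Delta-1}$, that is, when $w\le\ln\frac\Delta{\Delta-1}$. Conversely, let $H$ be a connected $\Delta$-regular graph of large girth. Applying Griffiths' inequality to the tree around each vertex shows that $\bar\chi-1$ exceeds any given number below the value of the series. Theorems 1–3 now give the first and third rows.

**The grid.** Let $\chi_{\rm grid}\in[1,\infty]$ be the supremum of $\chi$ over finite square grids with all weights $w$. In a large square, most pixels are far from both the boundary and $o$. So $\bar\chi\to\chi_{\rm grid}$ by Griffiths' inequality, which gives the fourth row. For the second row, we use the numbers $c_j$ of $j$-step self-avoiding walks on the square lattice [21]:

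$$c_1,\dots,c_{10}=4,\ 12,\ 36,\ 100,\ 284,\ 780,\ 2172,\ 5916,\ 16268,\ 44100.$$

If $w\le0.289$, then $\theta\le0.14351$. Since $c_{j+1}\le3c_j$,

$$S\le\sum_{j\le6}c_j\theta^j+c_6\theta^6\frac{3\theta}{1-3\theta}<0.9942+0.0052<1,$$

and Theorem 1 applies.

If $w\ge0.290$, then $\theta\ge0.14399$, and it suffices to show $\chi_{\rm grid}>2$ at this value. Choose a random subgraph of a large square with all degrees even, with weight $\theta$ per edge. In the high-temperature expansion of $G(p,q)$ [22], keep only the terms that consist of a self-avoiding walk $\gamma$ from $p$ to $q$ and an even subgraph sharing no vertex with it. This gives

$$G(p,q)\ge\sum_\gamma\theta^{|\gamma|}\,\Pr[\text{the random subgraph avoids }\gamma].$$

A given cycle of length $l$ lies in the random subgraph with probability at most $\theta^l$, since deleting it is an injection. A $j$-step walk touches at most $2j+4$ unit squares, and $\theta^4<0.00043$. The longer cycles through any one vertex have total weight at most

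$$12\theta^6+56\theta^8+\sum_{l\ge10,\ l\text{ even}}2\cdot3^{l-2}\theta^l<0.00018.$$

So the walk is avoided with probability at least $0.9981-0.00104j$. Finally, $\sum_{j\le10}c_j\theta^j>1.0042$ and $\sum_{j\le10}jc_j\theta^j<1.732$. Therefore

$$\chi_{\rm grid}-1>0.9981\times1.0042-0.00104\times1.732>1,$$

and Theorem 3 applies for large $\lambda$.

## 5. Conclusions

For two images and one histogram, the worst-case threshold for sampling on bounded-degree neighborhoods is $w=\ln\frac\Delta{\Delta-1}$. It is the same for the $L_1$ and squared $L_2$ penalties. At any fixed $w$ below it, a local chain needs only $O(N\log(L/\varepsilon))$ steps, whatever the bins.

Some cases remain open. On the grid, we have the exact boundary only for bins of at most two pixels. We expect $\chi_{\rm grid}=2$ to be the threshold for arbitrary bins as well, but have proved only the interval in Table 1. Our hard instances use many small bins, so a fixed number of bins may permit larger weights. The algorithmic results also do not cover three or more images, or separate histograms for each color channel.
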